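# A Graph-Independent Concentration Inequality for Group Betweenness Based on a Coupling of Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The betweenness of a set of vertices is the expected fraction of the shortest paths between a random pair of vertices that pass through the set. We prove that, in every directed or undirected graph with positive edge lengths, averaging this fraction over $O(\epsilon^{-2}(k\log(2k)+\log(1/\delta)))$ independent pairs estimates the betweenness of all sets of at most $k$ vertices within $\epsilon$, with probability at least $1-\delta$. Earlier bounds for general graphs grow with the size of the graph or with the number of vertices on its shortest paths. For this estimator and large $k$, the term $k\log k$ is necessary. The main tool is a coupling theorem: random shortest paths can be drawn jointly, each one exactly uniform, so that the set of paths through any given vertex is close in expectation to a member of a small family. The size of the family depends only on the accuracy.*

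## 1. Introduction

When one sample is used to estimate many means, the error depends on how many different ways the means can respond to that sample. [Ribeiro and Vignatti] use this idea for sparse updates. They bound the number of distinct update sequences by the total number of updates $K_a$, and their confidence radius depends on $\log K_a$. A standard setting with sparse updates is betweenness centrality, where a sampled shortest path updates only its own vertices. There $K_a$ still grows with the length of the paths. We ask whether the graph needs to enter the bound at all.

To our knowledge, it enters every published bound for general graphs. For single vertices, [Riondato and Kornaropoulos 2016] use $O(\epsilon^{-2}\log(D/\delta))$ samples, where $D$ is the largest number of vertices on a shortest path. [Pellegrina and Vandin 2023] refine this using variances and the average path length. For groups of $k$ vertices, the complexity term is $k\log |V|$ in [Mahmoody et al. 2016], and a VC dimension of order $k\log(2k)\log D$ in [Pellegrina 2023]. Graph-independent bounds were known when shortest paths are essentially unique. [Riondato and Upfal 2016, Sec. 4.3] prove one for such undirected graphs and raise the question for directed graphs.

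Ties between shortest paths are the obstacle. Suppose $m$ independent random shortest paths cross a very long chain of diamonds, each offering two equally short routes. With high probability, every subset of these paths is exactly the set passing through some vertex. Counting update sequences then gives nothing.

We remove the dependence on the graph for the estimator that records, for each sampled pair, the exact fraction of its shortest paths through the group. Theorem 1 gives the complexity term $k\log(2k)$ for all graphs with positive edge lengths and all distributions of pairs. Theorem 3 shows that, for this estimator and large $k$, this term is optimal even on acyclic graphs with uniformly random pairs.

The estimator is an expectation over the choice of paths, so it does not depend on their *joint* distribution. The analysis is therefore free to choose a joint distribution with few update sequences, up to a small error. Theorem 2 shows that one always exists. Chaining then turns this into a concentration inequality.

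## 2. Definitions

Let $G=(V,E)$ be a finite simple directed graph with positive edge lengths and distance $d$. An undirected edge is a pair of opposite edges. A pair $x=(s,t)$ is *connected* if $s\ne t$ and $t$ is reachable from $s$. A path *visits* $v$ if $v$ is one of its interior vertices.

For $S\subseteq V$, let $f_S(x)$ be the fraction of the shortest $s$–$t$ paths that visit some vertex of $S$, and set $f_S(x)=0$ if $x$ is not connected. For example, if $s$ and $t$ are joined by two diamonds in series and $S$ contains one middle vertex of each, then $f_S(x)=3/4$.

Given a distribution $\pi$ on $V\times V$ and independent samples $x_1,\dots,x_m$ from it, define

$$b(S)=\mathop{\mathbb E}_{x\sim\pi}f_S(x),\qquad \hat b(S)=\frac1m\sum_{i=1}^m f_S(x_i),\qquad \Delta=\max_{|S|\le k}|\hat b(S)-b(S)|. \tag{1}$$

The usual group betweenness corresponds to the *uniform demand*, in which $\pi$ is uniform on ordered pairs of distinct vertices.

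If one path $P_x$ is chosen for each pair $x$ in a set $X$, the *pattern* of a vertex $v$ is

$$T_v=\{x\in X: P_x\text{ visits }v\}.$$

For a connected pair $x=(s,t)$, write $g_x(v)=f_{\{v\}}(x)$, $I_x=\{v:g_x(v)>0\}$ and $\tau_x(v)=d(s,v)$. Replacing a section of a shortest path by another shortest path with the same ends gives a shortest path. Hence a uniform shortest path is *Markov*: given that it visits $v$, its parts before and after $v$ are independent uniform shortest paths.

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable and $|u|_2$ for the Euclidean norm.

## 3. Results

**Theorem 1.** *Let $G$ and $\pi$ be as in Section 2, let $k,m\ge1$ and $\delta\in(0,1)$, and let $\beta\in(0,1]$ satisfy $b(S)\le\beta$ whenever $|S|\le k$. Put $L=k\ln(2k/\beta)+\ln(1/\delta)$. Then*

$$\Pr\left(\Delta> C\left(\sqrt{\frac{\beta L}{m}}+\frac Lm\right)\right)\le\delta .$$

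The choice $\beta=1$ is always allowed and gives the sample size in the abstract.

**Theorem 2.** *Let $\pi$ be a distribution whose support $X$ consists of connected pairs of $G$. There are jointly distributed paths $(P_x)_{x\in X}$ and families $\mathcal F_\gamma$ of subsets of $X$, for $0<\gamma\le1$, such that:*

1. *each $P_x$ is uniform among the shortest paths of $x$;*
2. *$|\mathcal F_\gamma|\le(2/\gamma)^C$ always holds;*
3. *for every vertex $v$ and every $\gamma$, $\ \mathbb E\min_{A\in\mathcal F_\gamma}\pi(T_v\triangle A)\le\gamma$.*

**Theorem 3.** *For every sufficiently large $k$ there is a directed acyclic graph with positive edge lengths such that, under the uniform demand and for every $m\ge k\ln k$,*

$$\Pr\left(\Delta\ge c\sqrt{\frac{k\ln k}{m}}\right)\ge\frac12 .$$

### 3.1. Routing through landmarks

The coupling combines three familiar ideas: random landmarks [Ullman and Yannakakis 1991], correlated sampling [Kleinberg and Tardos 2002, Angel and Spinka 2019], and exchanging sections of intersecting paths [Karlin and McGregor 1959].

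Fix a set $\Lambda\subseteq V$ of *landmarks*. The *stops* of a path are its endpoints and the landmarks it visits. They form its *skeleton*, and two consecutive stops form a *leg*. The skeleton of a uniform shortest path of $x$ is a Markov chain, whose transition probabilities we denote by $\kappa_x(a,b)$. Given the skeleton, its legs are filled independently. The filling of $(a,b)$ is uniform among the shortest $a$–$b$ paths that visit no landmark, so its law does not depend on $x$.

We couple the skeletons using independent standard exponential variables $E_{ab}$, for $a\in\Lambda$ and $b\in V$, called the *clocks at $a$*. Each pair chooses its first leg with private randomness. From a visited landmark $a$, the pair $x$ moves to the $b$ minimizing $E_{ab}/\kappa_x(a,b)$. Each skeleton has the correct law. Pairs whose sets $I_x$ are pairwise disjoint use different clocks, so their skeletons are independent.

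Suppose two distributions $p,p'$ at total variation distance $\rho$ use the same clocks. A point $b$ in both supports is selected by both with probability

$$\left(\sum_{b'}\max\left\{\frac{p(b')}{p(b)},\frac{p'(b')}{p'(b)}\right\}\right)^{-1}\ge\frac{\min\{p(b),p'(b)\}}{1+\rho}.$$

Summing over $b$ shows that the selections differ with probability at most $2\rho$.

For connected pairs $x,y$, partition $I_x\cap I_y$ into *classes* according to the value of $\tau_x-\tau_y$. Classes have three properties.

* **(a)** If a shortest path of $x$ and one of $y$ both visit $u$ before $w$, then $u$ and $w$ are in the same class. Indeed, both $\tau_x$ and $\tau_y$ increase by $d(u,w)$.
* **(b)** Within a class, $\tau_x$ and $\tau_y$ define the same order.
* **(c)** A shortest path of $x$, or of $y$, meets each class in a contiguous section. To see this, let a path of $x$ visit $u$ and later $w$, both in the class. Then $\tau_y(w)-\tau_y(u)=d(u,w)$. The section between them therefore extends to a shortest path of $y$, and $\tau_x-\tau_y$ is constant on it.

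The first lemma says that, within a class, two coupled paths seldom reach the same vertex by different legs.

**Lemma 1.** *Let $\lambda$ be a distribution on $V$, and let $\Lambda=\{z_1,\dots,z_M\}$ consist of $M\ge3$ independent samples from $\lambda$. Couple the skeletons of $x$ and $y$ by clocks, and fill the two skeletons independently. For a class $K$ of $x,y$, let $D_K$ be the set of vertices of $K\setminus\Lambda$ that both paths visit, but in different legs. Then*

$$\mathbb E\,\lambda(D_K)\le \frac{C\ln M}{\sqrt M}.$$

*Proof.* If $x=y$, then $D_K$ is empty, so assume $x\ne y$. A *meeting* is a landmark in $K$ visited by both paths. A *split* is a meeting after which their next stops differ.

*Step 1: there are few splits.* Fix $\Lambda$. For $a\in\Lambda\cap K$, let $\rho_a$ be the total variation distance between $\kappa_x(a,\cdot)$ and $\kappa_y(a,\cdot)$. To bound it, take *independent* uniform shortest paths $P$ of $x$ and $Q$ of $y$. Let $w$ be their last common vertex in $K$, if there is one. Let $H_a$ be the event that both visit $a$ and that the stop of $P$ following $a$ comes after $w$.

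Condition on both paths visiting $a$, and exchange their sections from $a$ to $w$. By (b), this is well defined and preserves $w$. It is thus an involution, and it preserves the conditional law of $(P,Q)$. Outside $H_a$, the exchange gives $Q$ the next stop that $P$ had. Hence, for every $B\subseteq V$,

$$\kappa_x(a,B)\le\kappa_y(a,B)+\Pr(H_a\mid P,Q\text{ visit }a).$$

It follows that $g_x(a)g_y(a)\rho_a\le\Pr(H_a)$. The events $H_a$ are disjoint, because $H_a$ forces $a$ to be the last stop of $P$ at or before $w$. Therefore

$$\sum_{a\in\Lambda\cap K}g_x(a)g_y(a)\rho_a\le1 .$$

Return to the coupled paths. The event that $a$ is a meeting is independent of the clocks at $a$. Its probability is at most $\min\{g_x(a),g_y(a)\}\le\sqrt{g_x(a)g_y(a)}$. By the Cauchy–Schwarz inequality, the expected number of splits is at most

$$2\sum_a\sqrt{g_x(a)g_y(a)}\,\rho_a\le2\Big(\sum_a g_x(a)g_y(a)\rho_a\Big)^{1/2}\Big(\sum_a\rho_a\Big)^{1/2}\le2\sqrt M. \tag{2}$$

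*Step 2: sections without landmarks have little mass.* Consider an ordered list of distinct vertices that is independent of $M'$ of the samples $z_i$. Then

$$\Pr(\text{the part of the list before its first landmark has }\lambda\text{-mass}\ge u)\le e^{-M'u}, \tag{3}$$

since the shortest prefix of mass at least $u$ must avoid these samples. If the list has no landmark, the part in question is the whole list. Put $u=3\ln M/(M-2)$.

Draw a filling for every possible leg in advance, separately for $x$ and $y$. For $z_i\in I_x$, define the *continuation* of $x$ from $z_i$ by following the clocks and these fillings, whether or not $x$ actually stops at $z_i$. Given all the samples, it is a uniform shortest path from $z_i$ to the target of $x$. Given $z_i$, it is therefore independent of the other samples. Define continuations of $y$ in the same way. By (3), the interior of the first leg of a continuation, or of one of the two paths, has mass at least $u$ with probability at most $M^{-3}$.

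For distinct $z_i,z_j\in K$, consider the continuation of $x$ from $z_i$ and that of $y$ from $z_j$, including their starting vertices. Let $Y_{ij}$ be the mass of their common vertices in $K$ that precede their first common landmark in $K$.

Given the landmarks, $Y_{ij}$ has the same law as for independent continuations. To see this, reveal the continuation of $x$ first. The clocks at landmarks where it does not stop remain fresh. So the continuation of $y$ evolves as an independent path until it stops at a landmark of the first one. By (c), it never returns to $K$ after leaving it, so this initial part suffices to determine $Y_{ij}$. Now (3), applied to the common vertices and the other $M-2$ samples, gives $\Pr(Y_{ij}\ge u)\le M^{-3}$.

We have considered at most $2(M+1)+M^2\le2M^2$ events. Thus, except with probability $2/M$, the interior of every leg of the two paths has mass below $u$, and every $Y_{ij}$ is below $u$.

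*Step 3: each split contributes little.* Let $v\in D_K$, and suppose that $a$ is the last meeting before $v$. Then $a$ is a split. Otherwise both paths move to the same stop $b$. If $v$ precedes $b$ on both paths, they visit $v$ in the same leg. If not, (c) shows that $b$ is a later meeting before $v$. Both cases are contradictions.

Thus $D_K$ is divided into *phases*: one before the first meeting, and one between each split and the next meeting, if any. For the first phase, let $b_x,b_y$ be the first landmarks of $K$ on the two paths. For a later phase, let them be the stops following the split.

The vertices of the phase that precede $b_x$ lie in one leg of $x$. If $b_x$ does not exist or lies outside $K$, this covers the whole phase, by (c). The same holds for $y$. Every remaining vertex is common to the continuations from $b_x$ and $b_y$, and precedes their first common landmark in $K$. Outside the exceptional event of Step 2, each phase therefore has mass at most $3u$. By (2),

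$$\mathbb E\,\lambda(D_K)\le3u(1+2\sqrt M)+2/M. \qquad\square$$

In a directed graph, two pairs may have arbitrarily many classes, because their paths can meet repeatedly in opposite orders. We handle this by considering three paths at a time.

Let $\pi$ be a distribution on a set $X$ of connected pairs, and couple all their skeletons by clocks. For a leg $e$, let $U_e\subseteq X$ be the set of pairs that use it, and let $\theta_e(v)$ be the probability that its filling visits $v$. The *weight of $e$ at $v$* is $\pi(U_e)\theta_e(v)$. Call a leg *inner* if both its ends are landmarks. Let $R(v)$ be the total weight at $v$ that remains after removing the two heaviest inner legs, or all inner legs if there are fewer than two. Note that $R(v)=0$ for $v\in\Lambda$.

**Lemma 2.** *There is a universal integer $M_1\ge3$ with the following property. For every $G$, every $\pi$ as above and every $M\ge M_1$, there is a random set $\Lambda\subseteq\bigcup_{x\in X}I_x$ with $|\Lambda|\le M$ such that $\mathbb E R(v)\le M^{-1/13}$ for every $v$.*

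*Proof.* Vertices outside $\bigcup_xI_x$ have $R(v)=0$. Consider the finite zero-sum game in which one player chooses $\Lambda$, the other chooses $v\in\bigcup_xI_x$, and the payoff is the expectation of $R(v)$. By the minimax theorem, it suffices to find, for each distribution $\lambda$ on these vertices, a random $\Lambda$ with $\sum_v\lambda(v)\mathbb ER(v)\le M^{-1/13}$. We take $M$ independent samples from $\lambda$.

A leg that is not inner is the first or last leg of every path using it. Integrating (3) over $u$, in each direction along the path, bounds the total weight of these legs by $2/M$, in expectation and on average over $v\sim\lambda$.

Let $R'(v)$ be the weight remaining after removing the two heaviest legs of any kind. Draw three independent pairs from $\pi$ and fill their skeletons independently. Let $B$ be the set of non-landmarks that all three paths visit, in three different legs. Removing any two legs leaves weight at least $R'(v)$. Therefore, given $\Lambda$ and all skeletons, $\Pr(v\in B)\ge R'(v)^3$. Jensen's inequality gives

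$$\sum_v\lambda(v)\,\mathbb ER(v)\le\frac2M+\big(\mathbb E\lambda(B)\big)^{1/3}. \tag{4}$$

Call a class *large* if its $\lambda$-mass is at least $\eta=M^{-1/4}$. Any two pairs have at most $1/\eta$ large classes. By Lemma 1, the vertices of $B$ that lie in a large class of some two of the three pairs have expected mass at most $3C\ln M/(\eta\sqrt M)$.

Let $B_0$ be the rest of $B$, and suppose $u\in B_0$. For any other $w\in B_0$, two of the three paths visit $u$ and $w$ in the same order. By (a), $w$ lies in one of the three classes containing $u$. None of these is large, so $\lambda(B_0)\le3\eta$.

Hence $\mathbb E\lambda(B)\le CM^{-1/4}\ln M$. The right side of (4) is then at most $M^{-1/13}$ for all sufficiently large $M$. $\square$

### 3.2. The coupling

*Proof of Theorem 2.* We apply Lemma 2 in rounds, with $M_j=M_{j-1}^{52}$ landmarks in round $j\ge2$. Each round routes the legs produced by the preceding one.

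*Construction.* Start with $G_1=G$, $X_1=X$ and $\pi_1=\pi$. In round $j$, choose $\Lambda_j$ by Lemma 2 for $(G_j,\pi_j,M_j)$. Then draw the skeletons of $X_j$ with fresh randomness.

Form $G_{j+1}$ by replacing each vertex of $\Lambda_j$ with two copies, one keeping its incoming edges and the other its outgoing edges. The admissible fillings of a leg are then exactly the shortest paths of the corresponding pair in $G_{j+1}$. Let $X_{j+1}$ be the set of distinct legs obtained. The copies can never be visited, so all later landmarks are original vertices.

For $e\in X_{j+1}$, let $\bar U_e\subseteq X$ be the set of original pairs that now use $e$. Define

$$W_{j+1}=\sum_{e\in X_{j+1}}\pi(\bar U_e),\qquad \pi_{j+1}(e)=\frac{\pi(\bar U_e)}{W_{j+1}},$$

and set $W_1=1$. An original pair has at most $1+M_1+\dots+M_j\le M_j^2$ legs after round $j$. Thus $W_j\le M_j^{1/26}$ for every $j$.

In the first round $J$ with $M_J\ge|V|$, we instead make every remaining original vertex a landmark. All legs are then single edges, and concatenation defines the paths.

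*Uniformity.* We prove the following by backward induction on $j$: given the history before round $j$, members of $X_j$ with pairwise disjoint sets $I_e$ receive independent uniform shortest paths of $G_j$.

This is trivial for $j=J+1$. For smaller $j$, condition also on $\Lambda_j$. The skeletons of these members are independent and have the correct laws. The sets of vertices that their legs can visit are again pairwise disjoint. For legs of different members this is inherited, and legs of one member $e$ occupy disjoint open intervals of $\tau_e$. By induction, all these legs are filled independently and uniformly. This proves the statement, and the case $j=1$ gives item 1.

*Approximation of patterns.* Let $\mathcal H_j$ consist of the patterns of the vertices in $\Lambda_1\cup\dots\cup\Lambda_j$, together with all unions of at most two sets $\bar U_e$, where $e$ is an inner leg produced in round $j$. Then

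$$|\mathcal H_j|\le M_1+\dots+M_j+(M_j^2+1)^2\le M_j^5 .$$

The pattern of any landmark of the first $j$ rounds belongs to $\mathcal H_j$. In particular, $\mathcal H_J$ contains every pattern.

For any other vertex $v$, the pattern $T_v$ is the union of the sets $\bar U_e$ over the legs $e\in X_{j+1}$ whose final path visits $v$. Keep only the terms belonging to the two heaviest inner legs at $v$. This gives a member of $\mathcal H_j$. Given the first $j$ rounds, the final path of $e$ visits $v$ with probability $\theta_e(v)$. So the discarded terms have conditional expected $\pi$-mass at most $W_jR(v)$, where $R$ refers to round $j$. By Lemma 2, for every $v$,

$$\mathbb E\min_{A\in\mathcal H_j}\pi(T_v\triangle A)\le M_j^{1/26}M_j^{-1/13}=M_j^{-1/26}.$$

Given $\gamma$, take the least $j$ with $M_j^{-1/26}\le\gamma$, and set $\mathcal F_\gamma=\mathcal H_{\min\{j,J\}}$. This gives item 3. Since $M_j\le\max\{M_1,\gamma^{-26\cdot52}\}$, item 2 follows. $\square$

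### 3.3. The concentration inequality

We use chaining [Dudley 1967]. The families of Theorem 2 approximate each pattern only in expectation. This is enough, because we average over the paths before maximizing over the groups.

**Lemma 3.** *Fix pairs $x_1,\dots,x_N$, and let $\beta\in(0,1]$ satisfy $\frac1N\sum_if_S(x_i)\le\beta$ whenever $|S|\le k$. Let $a\in\{1/2,1\}$, and let $\xi$ be a random vector in $\mathbb R^N$ such that $\|\langle\xi,u\rangle\|_q\le q^a|u|_2$ for all $u$ and all $q\ge2$. Then, for $q\ge2$,*

$$\Big\|\max_{|S|\le k}\Big|\sum_i\xi_if_S(x_i)\Big|\Big\|_q\le C\sqrt{N\beta}\,\big(q+k\ln(2k/\beta)\big)^a .$$

*Proof.* Pairs that are not connected contribute zero coordinates throughout. Apply Theorem 2 to the empirical distribution of the connected ones. Denote its randomness by $\omega$, and take $\omega$ independent of $\xi$.

Let $h_S\in\{0,1\}^N$ indicate which of the paths $P_{x_i}$ visit $S$, so that $\mathbb E_\omega h_S=(f_S(x_i))_i$. Put $h_{S,0}=0$. For $j\ge1$, let $\gamma_j=\beta4^{-j}/k$, and let $h_{S,j}$ indicate the union, over $v\in S$, of a member of $\mathcal F_{\gamma_j}$ nearest to $T_v$. For all $j\ge0$,

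$$\mathbb E_\omega|h_S-h_{S,j}|_2^2\le N\beta4^{-j}.$$

The increments $u_{S,j}=h_{S,j}-h_{S,j-1}$ therefore satisfy

$$\big(\mathbb E_\omega|u_{S,j}|_2^2\big)^{1/2}\le3\sqrt{N\beta}\,2^{-j},\qquad \mathbb E_\omega h_S=\sum_{j\ge1}\mathbb E_\omega u_{S,j}.$$

For fixed $\omega$, as $S$ varies, $u_{S,j}$ takes at most $e^{L_j}$ values, where $L_j=Ck(j+\ln(2k/\beta))$. Let $Z_j$ be the maximum of $|\langle\xi,u\rangle|/|u|_2$ over the nonzero values $u$, or zero if there are none. By the Cauchy–Schwarz inequality, for every $S$ and $\xi$,

$$\Big|\sum_i\xi_if_S(x_i)\Big|\le3\sqrt{N\beta}\sum_{j\ge1}2^{-j}\big(\mathbb E_\omega Z_j^2\big)^{1/2}. \tag{5}$$

The right side does not depend on $S$. For fixed $\omega$ and $q'=q+L_j$,

$$\|Z_j\|_q\le\|Z_j\|_{q'}\le e^{L_j/q'}(q')^a\le e\,(q+L_j)^a .$$

By Jensen's inequality, the same bound holds for $\|(\mathbb E_\omega Z_j^2)^{1/2}\|_q$. Taking norms in (5) and summing over $j$ proves the lemma. $\square$

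We need two standard facts. First, independent uniform signs $\sigma_i$ satisfy the hypothesis of Lemma 3 with $a=1/2$, and the products $\sigma_i\sigma'_j$ of two independent families satisfy it with $a=1$ [O'Donnell 2014, Thm. 9.21]. Second, for $q\ge1$ we have the symmetrization inequalities [van der Vaart and Wellner 1996, Lemma 2.3.6]

$$\frac1{2m}\Big\|\max_S\Big|\sum_i\sigma_i\big(f_S(x_i)-b(S)\big)\Big|\Big\|_q\le\|\Delta\|_q\le\frac2m\Big\|\max_S\Big|\sum_i\sigma_if_S(x_i)\Big|\Big\|_q , \tag{6}$$

which hold for any finite family of bounded functions.

*Proof of Theorem 1.* Let $q=2+\ln(1/\delta)$. Condition on the sample and apply Lemma 3 with $\min\{1,\beta+\Delta\}$ in place of $\beta$. Together with (6) and Jensen's inequality, this gives

$$\|\Delta\|_q\le C\sqrt{L/m}\;\big\|\sqrt{\beta+\Delta}\big\|_q\le C\sqrt{L/m}\,\sqrt{\beta+\|\Delta\|_q}.$$

Solving this inequality yields $\|\Delta\|_q\le C(\sqrt{\beta L/m}+L/m)$. By Markov's inequality, $\Pr(\Delta>e\|\Delta\|_q)\le e^{-q}\le\delta$. $\square$

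The first consequence concerns the maximization problem studied by [Mahmoody et al. 2016] and [Pellegrina 2023].

**Corollary 1.** *Let $b^*=\max_{|S|\le k}b(S)>0$ and $\epsilon,\delta\in(0,1)$. If*

$$m\ge C\,\frac{k\ln(2k/b^*)+\ln(1/\delta)}{\epsilon^2b^*},$$

*then, with probability at least $1-\delta$, the greedy algorithm applied to $\hat b$ returns a set $S$ with $|S|\le k$ and $b(S)\ge(1-1/e-\epsilon)b^*$.*

*Proof.* Theorem 1 with $\beta=b^*$ gives $\Delta\le\epsilon b^*/2$. The function $\hat b$ is a weighted coverage function, so the greedy algorithm attains a $(1-1/e)$ fraction of its maximum [Nemhauser et al. 1978]. Hence $b(S)\ge(1-1/e)(b^*-\Delta)-\Delta$. $\square$

When sources and targets are independent, Lemma 3 also applies to the debiased estimator of [Gopalan et al. 2025]. They analyze it for a single function, and we obtain a bound for all groups at once.

**Corollary 2.** *Let $\pi=\mu\otimes\nu$. Let $\hat\mu,\hat\nu$ be the empirical distributions of $r$ samples from $\mu$ and $r$ samples from $\nu$, all independent. Define*

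$$\tilde b(S)=(\hat\mu\otimes\nu+\mu\otimes\hat\nu-\hat\mu\otimes\hat\nu)f_S ,$$

*which is determined by the shortest paths from the $r$ sampled sources and to the $r$ sampled targets. With probability at least $1-\delta$,*

$$\max_{|S|\le k}|\tilde b(S)-b(S)|\le C\,\frac{k\ln(2k)+\ln(1/\delta)}{r}.$$

*Proof.* We have $b(S)-\tilde b(S)=\big((\hat\mu-\mu)\otimes(\hat\nu-\nu)\big)f_S$. Apply the upper bound in (6) to the sources $s_i$ with the targets fixed, and then to the targets $t_j$. This bounds the $L_q$ norm of the maximum error by

$$\frac4{r^2}\Big\|\max_S\Big|\sum_{i,j}\sigma_i\sigma'_jf_S(s_i,t_j)\Big|\Big\|_q .$$

Now use Lemma 3 with $N=r^2$ and $a=\beta=1$, followed by Markov's inequality with $q=2+\ln(1/\delta)$. $\square$

### 3.4. The lower bound

The construction uses incidences between points and lines. The related fact that $k$-fold unions of a class of VC dimension two can have VC dimension $\Omega(k\log k)$ is due to [Eisenstat 2009].

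*Proof of Theorem 3.* Let $r$ be the largest integer with $16r4^r\le k$, and put $n=r2^r$ and $A=2^{r-2}$. For large $k$,

$$c\,k\ln k\le n^2\le (k\ln k)/9 .$$

*The graph.* For $s,t\in\{0,\dots,n-1\}$, place a source at $(0,s)$ and a target at $(1,t)$ in the plane. Call $(s,t)$ a *cell*. For each $\alpha\in\{1,\dots,A\}$, give the cell a vertex with label $(\alpha,\lfloor s/r\rfloor,\alpha s+t)$, located at

$$\left(\frac1{1+\alpha},\ \frac{\alpha s+t}{1+\alpha}\right).$$

Vertices with equal labels are identified. These $A$ vertices lie on the segment from $(0,s)$ to $(1,t)$. Join the source, these vertices and the target from left to right, using Euclidean lengths. The resulting path is the unique shortest path of the cell. Indeed, it is straight, and every labelled vertex reachable from the source $s$ has second label $\lfloor s/r\rfloor$.

A labelled vertex lies on the paths of at most $r$ cells. Call it *full* if it lies on exactly $r$. There are at most $An^2/r$ full vertices, and two vertices with different $\alpha$ share at most one cell. Since $rA=n/4$, all $A$ vertices of a cell with $n/4\le t<3n/4$ are full. Call these $n^2/2$ cells *central*.

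Attach $h$ leaves with an edge into each source, and $h$ leaves with an edge from each target. Choose $h$ so that the leaves make up at least two thirds of all vertices. A sampled pair *falls in* the cell $(s,t)$ if it goes from a leaf of $s$ to a leaf of $t$. This has the same probability $p\ge1/(9n^2)$ for every cell, and $mp\ge1$.

*A group correlated with random signs.* For a cell $z$, let $Y_z$ be the sum of the signs $\sigma_i$ of the samples that fall in it. Then $\mathbb EY_z^2=mp$ and $\mathbb EY_z^4\le4(mp)^2$. Hölder's inequality gives

$$\mathbb E|Y_z|\ge\frac{\sqrt{mp}}2\ge\frac{\sqrt m}{6n}.$$

Give each cell the sign of $Y_z$, using a fair coin if $Y_z=0$. These signs are independent and uniform. They are also independent of the sample and of the magnitudes $|Y_z|$.

Let $S_0$ be the set of full vertices all of whose cells are positive. By inclusion–exclusion, the path of a central cell visits $S_0$ with probability at least

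$$A2^{-r}-\binom A2 2^{-(2r-1)}\ge\frac3{16}.$$

Moreover, $\mathbb E|S_0|\le n^2/(4r)\le k/64$, so $\Pr(|S_0|>k)\le1/64$. Put $S=S_0$ if $|S_0|\le k$, and $S=\emptyset$ otherwise. The expected number of cells whose paths visit $S$ is at least $3n^2/32-n^2/64=5n^2/64$, and all such cells are positive. Samples that fall in no cell contribute zero in expectation, since their signs are independent of $S$ and of the sample. Hence

$$\mathbb E\sum_i\sigma_if_S(x_i)\ge\frac{5n\sqrt m}{384}.$$

*Conclusion.* Since $\mathbb E|b(S)\sum_i\sigma_i|\le\sqrt m$, the lower bound in (6) with $q=1$ gives

$$\mathbb E\Delta\ge\frac{5n/384-1}{2\sqrt m}.$$

Changing one sample changes $\Delta$ by at most $1/m$. The bounded differences inequality [McDiarmid 1989] then gives $\Pr(\Delta<\mathbb E\Delta-1/\sqrt m)\le e^{-2}$. As $n^2\ge ck\ln k$, the theorem follows for large $k$. $\square$

The constants in the upper bounds are large and have not been optimized, so earlier bounds may be numerically smaller on graphs of practical size. The coupling appears only in the analysis and never has to be computed. Theorem 3 concerns the estimator in Equation 1, and we make no optimality claim for Corollaries 1 and 2.

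## References

Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330.

Eisenstat, D. (2009). k-fold unions of low-dimensional concept classes. *Information Processing Letters*, 109(23–24):1232–1234.

Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., and Wigderson, A. (2025). The communication complexity of distributed estimation. arXiv:2511.21015.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific Journal of Mathematics*, 9(4):1141–1164.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639.

Mahmoody, A., Tsourakakis, C. E., and Upfal, E. (2016). Scalable betweenness centrality maximization via sampling. In *Proceedings of KDD 2016*. arXiv:1609.00790.

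McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pellegrina, L. (2023). Efficient centrality maximization with Rademacher averages. In *Proceedings of KDD 2023*. arXiv:2306.03651.

Pellegrina, L. and Vandin, F. (2023). SILVAN: estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. *ACM Transactions on Knowledge Discovery from Data*, 18(3):1–55.

Ribeiro, V. M. and Vignatti, A. L. A concentration inequality for multiple means based on a polynomial-time computable metric. Federal University of Paraná.

Riondato, M. and Kornaropoulos, E. M. (2016). Fast approximation of betweenness centrality through sampling. *Data Mining and Knowledge Discovery*, 30(2):438–475.

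Riondato, M. and Upfal, E. (2016). ABRA: approximating betweenness centrality in static and dynamic graphs with Rademacher averages. arXiv:1602.05866.

Ullman, J. D. and Yannakakis, M. (1991). High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20(1):100–125.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
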